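\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,url}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\F}{\mathbb F}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\TT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\one}{\mathbf 1}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Exa}[Thm]{Example}

\begin{document}

\title{Least Squares Low Rank Approximation of Dual Complex Matrices and a Classification of Algebras}
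\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dual complex matrix holds two data sets which are to be analyzed together. Its truncated singular value decomposition is optimal in a lexicographic sense, but the total error in the two parts can exceed the best possible error by an arbitrary factor. We study the least squares problem, in which both parts count. We prove an Eckart-Young like theorem: a matrix of rank at most $k$, whose error is within a factor $O(\log^{3/2}(k+1))$ of the optimum, can be computed in randomized polynomial time. The factor does not depend on the size of the matrix, on spectral gaps, or on the relative weight of the two parts. The theorem also holds for dual real and dual quaternion matrices. We then classify all finite dimensional complex algebras. The same guarantee holds over Nakayama algebras with radical square zero. Over every other algebra, it is NP-hard to approximate the optimal error even within a nearly exponential factor. Among commutative complex algebras, the first class consists exactly of the products of copies of the complex numbers and the dual complex numbers.
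\end{abstract}

\section{Introduction}

Dual numbers go back to Clifford \cite{Cl73}. A dual complex matrix $A=A_{st}+A_\I\epsilon$, where $\epsilon^2=0$, joins two complex matrices which belong together, such as a signal and its time derivative.

Qi, Alexander, Chen, Ling and Luo \cite{QACLL22} proposed to carry out principal component analysis (PCA) on both parts at once. One of their aims was a joint analysis of plane waves and spiral waves in the cortex. They established a singular value decomposition (SVD) for dual complex matrices, and showed that its truncations minimize a norm with values in the dual numbers. Dual quaternion matrices were treated in \cite{LHQ22}. Wei, Ding and Wei \cite{WDW24} refined the criterion to a dual valued quasi-metric, and applied it to traveling waves in the brain.

These criteria are lexicographic: no loss in the standard part is accepted, whatever the gain in the infinitesimal part. When both parts are measured data, PCA calls for the least squares problem
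\begin{equation}\label{LS}
d_k(A)=\inf\{\|A-B\|:\Rank(B)\le k\},\qquad \|A\|^2=\|A_{st}\|_F^2+\|A_\I\|_F^2 .
\end{equation}
The lexicographic solutions can miss $d_k(A)$ by an arbitrarily large factor, already for a diagonal $2\times2$ matrix; see Example \ref{ex}. Recently, Hoyos and Kileel \cite{HK26} characterized the finite dimensional $*$-algebras and inner products for which truncated SVDs solve the least squares problem. Their algebras are semisimple, so the dual numbers are excluded.

Two questions remain. Can (\ref{LS}) be solved nearly optimally by some other efficient method? If so, over which algebras is this possible? In this paper, we answer the first question, and we answer the second for all complex algebras. We compute, in randomized polynomial time, a matrix $B$ with
$$\Rank(B)\le k,\qquad \|A-B\|\le c\,\log^{3/2}(k+1)\,d_k(A)+\delta,$$
where $c$ is an absolute constant and $\delta>0$ is any tolerance. The same holds over each complex algebra whose indecomposable projective modules, on both sides, have length at most two. Over every other complex algebra, including $\CC[\epsilon]/(\epsilon^3)$ and the hyper-dual complex numbers, even a nearly exponential factor is NP-hard to achieve. Thus the dual complex numbers lie exactly at the boundary of tractability.

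In Section 2, we express $d_k(A)$ by a pair of orthogonal projectors. In Section 3, we give a constructive proof of a theorem of Karow \cite{Ka} on pairs of Hermitian forms. One-parameter tests of this kind are familiar from nearness problems in the spectral norm \cite{BRQ98,Ma99}. In the Frobenius norm, the errors belonging to different parameter values add up, and all values must be handled together.

This is done in Section 4, the core of the paper. There we minimize the sum of two generalized Rayleigh traces over subspaces, up to a polylogarithmic factor. For one-dimensional subspaces this problem has been studied before, see \cite{WWX17}. We use a semidefinite relaxation built on the parallel sum \cite{AD69}. Our rounding uses random signs, as in subspace approximation \cite{DVTV09}, and the dyadic decomposition from the classical Rademacher-Menshov inequality. The Eckart-Young like theorem follows in Section 5.

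Section 6 contains the hardness theorem. Low rank problems with missing entries or weights are known to be hard \cite{GG11,Pe96}. In our problem all entries are present and equally weighted, but two nilpotent elements of the algebra can imitate missing entries. The classification is completed in Section 7. In Section 8, we assemble the algorithm and give an example.

We write vectors in bold type. For ordinary matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\lambda_r$ and $\sigma_r$ are the $r$th largest eigenvalue and singular value, and $\preceq$ is the semidefinite order. The orthogonal projector onto a subspace $W$ is $\Pi_W$.

\section{The Least Squares Distance of Dual Matrices}

\subsection{Ranks and Distances}

Let $\F$ be $\mathbb R$, $\CC$ or the quaternions $\mathbb H$. Subspaces of $\mathbb H^n$ are right subspaces, and $\tr$ is the real part of the trace. The spectral theorem, the SVD and the Eckart-Young theorem hold over $\F$; see \cite{HK26,Zh97}. Let $\F[\epsilon]=\F\oplus\F\epsilon$, where $\epsilon$ is central and $\epsilon^2=0$. The dual complex numbers are $\mathbb{DC}=\CC[\epsilon]$.

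By a complex algebra we mean a fixed finite dimensional associative algebra over $\CC$ with identity, given by a basis with algebraic structure constants. Let $R$ be such an algebra, or $\F[\epsilon]$. For $A\in R^{m\times n}$, let $\|A\|$ be the Euclidean norm of all coordinates of all entries. A change of basis changes this norm by at most a constant factor.

\begin{Def}
The rank of $B\in R^{m\times n}$ is the least $k$ such that $B=XY$ with $X\in R^{m\times k}$ and $Y\in R^{k\times n}$. For $1\le k\le\min\{m,n\}$, let $d_k(A)=\inf\{\|A-B\|:\Rank(B)\le k\}$.
\end{Def}

By Theorems 5.2 and 6.4 of \cite{QACLL22}, over $\mathbb{DC}$ this rank is the number of nonzero singular values.

Inputs have rational coordinates. Polynomial time means polynomial in the bit length of the input and in $\log(1/\delta)$, where $\delta\in(0,1)$ is the tolerance. The proofs describe the algorithms in exact arithmetic, and Section 8 deals with finite precision.

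\subsection{The Projector Problem}

Let $N\in\F^{m\times n}$, let $L$ have $m$ rows, and let $M$ have $n$ columns. Given $1\le k_1\le m$ and $1\le k_2\le n$, consider
\begin{equation}\label{psi}
\psi(P,Q)=\|PL\|_F^2+\|MQ\|_F^2+\|PNQ\|_F^2,
\end{equation}
where $P$ and $Q$ are orthogonal projectors of nullities $k_1$ and $k_2$. Denote the minimum by $\psi^*$.

\begin{Prop}\label{proj}
Suppose that $A\in\F[\epsilon]^{m\times n}$, $L=M=A_{st}$, $N=A_\I$ and $k_1=k_2=k$. Then
$$d_k(A)^2\le\psi^*\le2d_k(A)^2.$$
From any pair $(P,Q)$ one can construct $B$ with $\Rank(B)\le k$ and $\|A-B\|^2\le\psi(P,Q)+\delta$.
\end{Prop}
\begin{proof}
Let $B=XY$ with inner dimension $k$. Choose $P,Q$ with $PX_{st}=O$ and $Y_{st}Q=O$. Since $B_\I=X_{st}Y_\I+X_\I Y_{st}$, the matrices $PB_{st}$, $B_{st}Q$ and $PB_\I Q$ vanish. Hence $\psi(P,Q)\le2\|A-B\|^2$.

Conversely, write $I-P=UU^*$ and $I-Q=VV^*$, where $U$ and $V$ have $k$ orthonormal columns. Take an invertible $H$ with $\|H-U^*A_{st}V\|_F^2\le\delta$, and let
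\begin{equation}\label{XY}
X=U+PA_\I VH^{-1}\epsilon,\qquad Y=HV^*+U^*A_\I\epsilon .
\end{equation}
Then $XY=UHV^*+(A_\I-PA_\I Q)\epsilon$. The standard part of $A-XY$ is the orthogonal sum of $PA_{st}$, $(I-P)A_{st}Q$ and $U(U^*A_{st}V-H)V^*$. This gives the bound.
\end{proof}

For $A=\epsilon I_2$ and $k=1$, complementary projectors give $\psi=0$. Thus $d_1(A)=0$, although $\Rank(A)=2$. For this reason an additive tolerance cannot be avoided.

\section{Common Positive Subspaces of Hermitian Matrices}

The existence assertion in the next theorem is due to Karow \cite{Ka}. We include a proof, since we need to compute the subspace.

\begin{Thm}\label{karow}
Suppose that $H_1,H_2\in\F^{n\times n}$ are Hermitian, and that $H(u)=(1-u)H_1+uH_2$ satisfies $\lambda_r(H(u))\ge\delta>0$ for all $u\in[0,1]$. Then $H_1$ and $H_2$ are positive definite on a common $r$-dimensional subspace. Such a subspace can be found in polynomial time.
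\end{Thm}
\begin{proof}
Let $p(u)$ be the product of the eigenvalues of $H(u)$. It is a real polynomial in $u$ and in the coordinates of $H_1,H_2$; over $\mathbb H$ it is the Moore determinant. Subtract $\delta I/2$ from both matrices, and perturb them by less than $\delta/4$, so that $p$ has $n$ distinct complex roots, none equal to $0$ or $1$. On the segment leading to a fixed diagonal pair with this property, only polynomially many points fail, so a perturbation can be found by trial. The new $H(u)$ still has at least $r$ positive eigenvalues, and it suffices to treat the new pair.

Now $E=H_2-H_1$ is invertible. With $T=-E^{-1}H_1$, we have $H(u)=E(uI-T)$ and $T^*E=ET$. As a real linear map, $T$ has characteristic polynomial proportional to $p^{\dim_{\mathbb R}\F}$. Its primary components, one for each irreducible real factor of $p$, are therefore $\F$-subspaces of dimension one or two. They are mutually orthogonal for every $H(u)$.

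On a two-dimensional component, every nontrivial real combination of $H_1$ and $H_2$ is nonsingular. Each one can be joined to its negative through such combinations, so each has one positive and one negative eigenvalue. The joint range of two real quadratic forms is a convex cone \cite{Di41}. Here it lies in no half-plane, so it is the whole plane. Hence the component contains a vector on which both forms are positive.

On a one-dimensional component, $H(u)$ is an affine function of $u$. If it is positive on $[0,1]$, we again have such a vector. Let $q$ be the number of vectors obtained so far. Discard the components which are negative on $[0,1]$. After scaling, the remaining functions are decreasing ones, $u_i-u$, and increasing ones, $u-u_j'$, with distinct roots in $(0,1)$. Join $i$ to $j$ if $u_i>u_j'$. In that case, both forms take the value $u_i-u_j'>0$ on the sum of the two basis vectors.

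A maximum matching, of size $q'$, thus gives $q'$ further vectors. By K\"onig's theorem, there is a vertex cover of size $q'$. Uncovered indices satisfy $u_i<u_j'$, so at some $u\in(0,1)$ all uncovered components are negative. Then $H(u)$ has at most $q+q'$ positive eigenvalues, and $q+q'\ge r$. The $q+q'$ vectors are orthogonal for both forms, so any $r$ of them span a suitable subspace.

Each vector is obtained from at most two factors of $p$, by linear algebra and by solving two quadratic inequalities in at most eight real unknowns. This involves only algebraic numbers of polynomial degree and bit size, and takes polynomial time \cite{BPR06}. For the same reason, rounding the vectors to polynomially many digits preserves definiteness.
\end{proof}

\section{Trace Minimization in Two Inner Products}

Let $\Gamma_1,\Gamma_2\succeq O$ and $J_1,J_2\succ O$ be matrices in $\F^{n\times n}$, with $J_2\preceq J_1\preceq2^hJ_2$ for an integer $h\ge0$, given in unary. Let $1\le r<n$. For an $r$-dimensional subspace $W$ with basis matrix $X$, define
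\begin{equation}\label{f}
Z_i(W)=X(X^*J_iX)^{-1}X^*,\qquad f(W)=\tr\Gamma_1Z_1(W)+\tr\Gamma_2Z_2(W).
\end{equation}
Either term alone is minimized by an eigenvalue decomposition. We need to minimize their sum.

\subsection{A Semidefinite Relaxation}

For $Z,Z'\succ O$, the parallel sum satisfies $\vx^*(Z^{-1}+Z'^{-1})^{-1}\vx=\min_{\vu+\vv=\vx}(\vu^*Z\vu+\vv^*Z'\vv)$. Hence, for Hermitian $Y$,
\begin{equation}\label{par}
\begin{bmatrix}Y&Y\\Y&Y\end{bmatrix}\preceq\begin{bmatrix}Z&O\\O&Z'\end{bmatrix}
\quad\Longleftrightarrow\quad Y\preceq(Z^{-1}+Z'^{-1})^{-1}.
\end{equation}
Let $\TT=\{1,2,4,\ldots,2^h\}$ and $J(t)=J_1+tJ_2$. Let $v^*$ be the optimal value of the semidefinite program
\begin{equation}\label{sdp}
\begin{aligned}
\min\quad&\tr\Gamma_1Z_1+\tr\Gamma_2Z_2\\
\text{s.t.}\quad&O\preceq Z_i\preceq J_i^{-1}\qquad(i=1,2),\\
&O\preceq\begin{bmatrix}Y(t)&Y(t)\\Y(t)&Y(t)\end{bmatrix}\preceq\begin{bmatrix}Z_1&O\\O&t^{-1}Z_2\end{bmatrix},
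\quad\tr J(t)Y(t)\ge r\qquad(t\in\TT).
\end{aligned}
\end{equation}
Apply (\ref{par}) to $(X^*J_1X)^{-1}$ and $(tX^*J_2X)^{-1}$. It shows that $Z_i=Z_i(W)$ and $Y(t)=X(X^*J(t)X)^{-1}X^*$ are feasible. Thus $v^*\le\min f$.

The feasible set is bounded. It contains a ball, whose radius has polynomial bit length, around the point
\begin{equation}\label{slater}
Z_i=\Big(1-\frac1{4n}\Big)J_i^{-1},\qquad Y(t)=\Big(1-\frac1{2n}\Big)J(t)^{-1}.
\end{equation}
So the ellipsoid method \cite{GLS88} finds, in polynomial time, a feasible point with $Z_1,Z_2\succ O$ and value at most $v^*+\delta$.

\subsection{From Traces to Singular Values}

A semidefinite contraction $K$ with trace $r$ may have fewer than $r$ eigenvalues of order one. The next proposition supplies the missing directions by random vectors with covariance $I-K$. This covariance keeps the vectors small in the directions which are already present.

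A sign matrix has independent entries, uniform on $\{-1,1\}$. There are absolute constants $c_1,c_2>0$ such that, for a fixed matrix $\Theta$ over $\F$ and a sign matrix $G$ with $p$ columns, each of the inequalities
\begin{equation}\label{RV}
\|\Theta G\|_2\le c_1(\|\Theta\|_F+\sqrt p\,\|\Theta\|_2),\qquad\|\Theta G\|_F\ge\tfrac12\sqrt p\,\|\Theta\|_F
\end{equation}
fails with probability at most $8e^{-c_2p}$. For real $\Theta$, these follow from Theorem 3.2 of \cite{RV13}, and from Theorem 2.1 of \cite{RV13} applied to $I_p\otimes\Theta$. In general, apply the real case to the at most four real components of $\Theta$.

\begin{Prop}\label{sign}
There is an absolute constant $c_0>0$ with the following property. For $n\ge2$ and an integer $\Lambda\ge1$, one can sample, in time polynomial in $n$ and $\Lambda$, a real matrix $G$ with $2n$ rows such that

(i) $\EE\,GG^*=\beta I$ and $\|G\|_F^2=2n\beta$, where $\beta=O(\Lambda+\log n)$;

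(ii) for any fixed $K\in\F^{n\times n}$ and $U\in\F^{n\times2n}$ with $K\succeq O$, $UU^*=I-K$ and $\tr K\ge r$, we have $\sigma_r(K^{1/2}[I,\,UG])\ge c_0$ with probability at least $1-e^{-\Lambda}$.
\end{Prop}
\begin{proof}
Fix an integer $b\ge\max\{2,128c_1^2\}$ such that $24e^{-c_2bs}\le e^{-s}$ for all $s\ge1$. For each $s=1,2,4,\ldots$ with $s<2n$, take $\lceil\Lambda/s\rceil$ independent sign matrices of size $2n\times bs$, and multiply them by $s^{-1/2}$. Let $G$ consist of all these blocks, side by side. Then (i) holds with $\beta=b\sum_s\lceil\Lambda/s\rceil$.

For (ii), let $\Pi$ be the spectral projector of $K$ for the eigenvalues greater than $1/b$, and let $q$ be its rank. If $q\ge r$, any $c_0\le b^{-1/2}$ will do. Otherwise,
$$\omega:=\tr(I-\Pi)K\ \ge\ (r-q)+\tr\Pi(I-K)\ \ge\ 1.$$
Choose the power of two $s$ with $s/2<\omega\le s$. Put $\Theta=K^{1/2}U$, $\Theta_0=(I-\Pi)\Theta$ and $\Theta_1=\Pi\Theta$. Since $\Theta\Theta^*=K(I-K)$,
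$$\|\Theta_0\|_2^2\le1/b,\qquad s/4\le\|\Theta_0\|_F^2\le s,\qquad\|\Theta_1\|_2\le1,\qquad\|\Theta_1\|_F^2\le s.$$
By (\ref{RV}), a sign matrix $G_0$ with $bs$ columns satisfies
\begin{equation}\label{good}
\|\Theta_0G_0\|_2^2\le4c_1^2s,\qquad\|\Theta_0G_0\|_F^2\ge bs^2/16,\qquad\|\Theta_1G_0\|_2\le2c_1\sqrt{bs}
\end{equation}
with probability at least $1-e^{-s}$. So, with probability at least $1-e^{-\Lambda}$, some block $s^{-1/2}G_0$ of $G$ satisfies (\ref{good}).

The squared singular values of $\Theta_0G_0$ which are below $s/32$ add up to at most $bs^2/32$. Hence at least $bs/(128c_1^2)\ge s\ge r-q$ of them are at least $s/32$. Let $V_0$ consist of the $r-q$ leading right singular vectors of $\Theta_0G_0$, and let $V_1$ be an orthonormal basis matrix of the range of $\Pi$. The matrix
$$\Phi=\big[\,b^{-1/2}V_1,\ s^{-1/2}\Theta G_0V_0\,\big]$$
has $r$ columns, and $\Phi\Phi^*\preceq K+\Theta GG^*\Theta^*$. Let $\vz=\Phi\binom{\vx}{\vy}$. Applying $I-\Pi$ gives $\|\vy\|_2\le\sqrt{32}\,\|\vz\|_2$. Applying $\Pi$ gives $b^{-1/2}\|\vx\|_2\le\|\vz\|_2+2c_1\sqrt b\,\|\vy\|_2$. Thus $\sigma_r(\Phi)$ is bounded below by an absolute constant, and (ii) follows.
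\end{proof}

\subsection{Rounding the Relaxation}

\begin{Thm}\label{two}
There is an absolute constant $c$ such that
$$v^*\le\min_{\dim W=r}f(W)\le c\,(\log n)^3\,v^*.$$
A subspace $W$ with $f(W)\le c\,(\log n)^3v^*+\delta$ can be found in polynomial time with probability at least $1/2$.
\end{Thm}
\begin{proof}
Take a feasible point of (\ref{sdp}) with $Z_1,Z_2\succ O$, and let $v$ be its value. It suffices to find $W$ with $f(W)=O(\log^3n)\,v$. We will enlarge $Z_1$ and $Z_2$ at random until Theorem \ref{karow} applies.

\emph{Step 1: Normalization.} A change of basis acts by $J_i\mapsto T^*J_iT$, $\Gamma_i\mapsto T^*\Gamma_iT$ and $Z_i\mapsto T^{-1}Z_i(T^{-1})^*$. So we may assume that $Z_1=I$ and $Z_2=D^{-1}$, where $D=\diag(\tau_1,\ldots,\tau_n)$ and $0<\tau_1\le\cdots\le\tau_n$. Then $K_1=J_1$ and $K_2=D^{-1/2}J_2D^{-1/2}$ lie between $O$ and $I$. For $t\in\TT$, let
$$C=(I+tD)^{-1/2},\qquad S=(tD)^{1/2}C.$$
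Their diagonal entries are the cosines and sines of $\theta_j(t)=\arctan\sqrt{t\tau_j}$. Define
$$K(t)=CJ(t)C=CK_1C+SK_2S,$$
$$V(t)=\begin{bmatrix}K_1^{1/2}C\\K_2^{1/2}S\end{bmatrix},\qquad U(t)=\big[\,C(I-K_1)^{1/2},\ S(I-K_2)^{1/2}\,\big].$$
Then $V(t)^*V(t)=K(t)$ and $U(t)U(t)^*=I-K(t)$. By (\ref{par}), $Y(t)\preceq C^2$. Hence $\tr K(t)\ge r$.

\emph{Step 2: One random matrix for all $t$.} Take $G$ from Proposition \ref{sign}, and let
$$\sigma(t)=\sigma_r\big(V(t)[I,\,U(t)G]\big)=\sigma_r\big(K(t)^{1/2}[I,\,U(t)G]\big).$$
Put $\zeta=c_0/(2+4\sqrt{2n\beta})$, and group the $t\in\TT$ according to $\lfloor\zeta^{-1}\sum_j\theta_j(t)\rfloor$. There are $O(n^{3/2}\beta^{1/2})$ groups. Each angle increases with $t$, so it varies by at most $\zeta$ within a group. The contractions $V(t)$ and $U(t)$ then vary by at most $\zeta$ in norm, and $\sigma(t)$ by at most $\zeta(1+2\|G\|_2)\le c_0/2$. Apply Proposition \ref{sign} to one member of each group, with $\Lambda$ a large constant multiple of $\lceil\log n\rceil$. Then $\beta=O(\log n)$, and with probability at least $3/4$ we have $\sigma(t)\ge c_0/2$ for all $t\in\TT$.

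Let $\Omega(t)=I+U(t)GG^*U(t)^*$. Since $\sigma(t)^2=\lambda_r(\Omega(t)^{1/2}K(t)\Omega(t)^{1/2})$, on this event we have, for each $t\in\TT$,
\begin{equation}\label{step2}
\Omega(t)^{-1}\preceq4c_0^{-2}K(t)\quad\text{as forms on some $r$-dimensional subspace.}
\end{equation}

\emph{Step 3: A common upper bound.} Let $\mathcal D$ be the family of dyadic intervals $\{j2^i+1,\ldots,(j+1)2^i\}$ contained in $\{1,\ldots,n\}$. For an interval $\alpha$, let $\Pi_\alpha$ be the coordinate projector. Put $\ell=1+\lfloor\log_2n\rfloor$. Each index lies in at most $\ell$ members of $\mathcal D$, and each initial segment is a disjoint union of at most $\ell$ members.

Let $\Delta$ be one of $C^2$, $CS$, $S^2$. Its diagonal is unimodal with values in $[0,1]$. So summation by parts gives $\Delta=\sum_ja_j\Pi_{\{1,\ldots,j\}}$ with $\sum_j|a_j|\le2$. For any $\Sigma\succeq O$ and any $\vx$,
$$\|\Sigma^{1/2}\Delta\vx\|_2^2\le4\max_j\|\Sigma^{1/2}\Pi_{\{1,\ldots,j\}}\vx\|_2^2\le4\ell\sum_{\alpha\in\mathcal D}\|\Sigma^{1/2}\Pi_\alpha\vx\|_2^2 .$$
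That is, $\Delta\Sigma\Delta\preceq4\ell\sum_\alpha\Pi_\alpha\Sigma\Pi_\alpha$.

Let $G^{(1)}$ and $G^{(2)}$ be the upper and lower halves of $G$, and let $G_i=(I-K_i)^{1/2}G^{(i)}$. Then $U(t)G=CG_1+SG_2$, so $\Omega(t)\preceq I+2CG_1G_1^*C+2SG_2G_2^*S$. Therefore the matrix
\begin{equation}\label{Omega}
\Omega=I+8\ell\sum_{\alpha\in\mathcal D}\Pi_\alpha(G_1G_1^*+G_2G_2^*)\Pi_\alpha,
\end{equation}
which does not depend on $t$, satisfies $C\Omega(t)C\preceq\Omega$ and $S\Omega(t)S\preceq\Omega$. Define
\begin{equation}\label{Zhat}
\hat Z_1=\Omega,\qquad\hat Z_2=D^{-1/2}\Omega D^{-1/2}.
\end{equation}
Since $\EE\,G_iG_i^*\preceq\beta I$, we have $\EE\hat Z_i\preceq(1+16\beta\ell^2)Z_i$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{cost}
\tr\Gamma_1\hat Z_1+\tr\Gamma_2\hat Z_2\le4(1+16\beta\ell^2)\,v=O(\log^3n)\,v.
\end{equation}

\emph{Step 4: One subspace for all $t$.} Assume (\ref{step2}) and (\ref{cost}), which hold together with probability at least $1/2$. Inverting the two bounds after (\ref{Omega}), we get
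$$C(\hat Z_1^{-1}+t\hat Z_2^{-1})C=C\Omega^{-1}C+S\Omega^{-1}S\preceq2\Omega(t)^{-1}.$$
Let $c_3=8c_0^{-2}$. By (\ref{step2}), for each $t\in\TT$ there is an $r$-dimensional subspace $W_t$ on which $\hat Z_1^{-1}+t\hat Z_2^{-1}\preceq c_3J(t)$.

With $2c_3$ in place of $c_3$, this extends to all $t\ge0$. For $t\le1$, use $W_1$ and $J(1)\preceq2J_1$. For $t'\le t\le2t'$ with $t'\in\TT$, use $W_{t'}$. For $t\ge2^h$, use $W_{2^h}$ and $J(2^h)\preceq2^{h+1}J_2$. The last case also covers the limit $t\to\infty$. Hence, for the matrices
\begin{equation}\label{Hi}
H_i=3c_3J_i-\hat Z_i^{-1}\qquad(i=1,2),
\end{equation}
every convex combination is at least $c_3J_2$ on some $r$-dimensional subspace. Theorem \ref{karow} gives an $r$-dimensional subspace $W$, with basis matrix $X$, such that $X^*\hat Z_i^{-1}X\preceq3c_3X^*J_iX$ for both $i$. Then
$$Z_i(W)\preceq3c_3X(X^*\hat Z_i^{-1}X)^{-1}X^*\preceq3c_3\hat Z_i,$$
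and (\ref{cost}) gives $f(W)=O(\log^3n)\,v$.
\end{proof}

\section{An Eckart-Young Like Theorem in the Least Squares Norm}

We now reduce the projector problem to Theorem \ref{two}, in a dimension which depends only on the nullities.

\begin{Thm}\label{core}
There is an absolute constant $c$ such that projectors $P,Q$ for (\ref{psi}) with
$$\psi(P,Q)\le c\,\log^3(k_1+k_2)\,\psi^*+\delta$$
can be found in polynomial time with probability at least $1/2$.
\end{Thm}
\begin{proof}
\emph{Step 1: Reducing the dimension.} Replace $L,M,N$ by their truncated SVDs of ranks at most $k_1$, $k_2$ and $k_1+k_2$, respectively. Call the new objective $\tilde\psi$. The matrices $L-PL$, $M-MQ$ and $N-PNQ$ obey the same rank bounds. So the total squared truncation error is at most $\psi^*$, by the Eckart-Young theorem. Hence $|\psi^{1/2}-\tilde\psi^{1/2}|\le(\psi^*)^{1/2}$ everywhere, which gives $\tilde\psi^*\le4\psi^*$ and $\psi\le2\tilde\psi+2\psi^*$. It therefore suffices to treat the truncated data.

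Let $\mathcal S\subseteq\F^n$ have dimension $\min\{n,k_1+2k_2\}$ and contain the ranges of $M^*$ and $N^*$. The range of any $Q$ contains a subspace $\mathcal S'\subseteq\mathcal S$ of codimension $k_2$ in $\mathcal S$. Replacing that range by $\mathcal S'\oplus\mathcal S^\perp$ does not increase $\psi$. So we may work in $\mathcal S$, and assume that $n\le k_1+2k_2$. As only $LL^*$ matters, we may also assume that $L$ has $k_1$ columns. Put $r=n-k_2$. If $r=0$, take $Q=O$ and $P$ with $PL=O$. Assume that $r\ge1$.

\emph{Step 2: From two projectors to one subspace.} Let $T=[N,L]$, and let $\pi:\F^n\oplus\F^{k_1}\to\F^n$ be the first coordinate map. For $r$-dimensional subspaces $W\subset\F^n\oplus\F^{k_1}$, define
$$g(W)=\|T\Pi_W\|_F^2+\|M\Pi_{\pi W}\|_F^2 .$$
Given $(P,Q)$, let $\mathcal V$ be the range of $Q$. The space $\mathcal U=\mathcal V\oplus\F^{k_1}$ has dimension $r+k_1$, and
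\begin{equation}\label{PT}
\psi(P,Q)=\|PT\Pi_{\mathcal U}\|_F^2+\|MQ\|_F^2 .
\end{equation}
Since $I-P$ has rank $k_1$, the map $(I-P)T$ vanishes on some $r$-dimensional $W\subset\mathcal U$. Then $g(W)\le\psi(P,Q)$. Hence $\min g\le\psi^*$.

Conversely, let $W$ be given. Since $\dim\ker M\ge r$, we can enlarge $\pi W$ to an $r$-dimensional space $\mathcal V$ by adding vectors from $\ker M\cap(\pi W)^\perp$. Let $Q=\Pi_{\mathcal V}$, so that $MQ=M\Pi_{\pi W}$. Now $W\subset\mathcal U$, and $T(\Pi_{\mathcal U}-\Pi_W)$ has rank at most $k_1$. Choose $P$ to annihilate its range. By (\ref{PT}), $\psi(P,Q)\le g(W)$.

\emph{Step 3: Applying Theorem \ref{two}.} Let $\eta^2=2^{-h}$, and define $f$ by (\ref{f}) with
\begin{equation}\label{data}
\Gamma_1=T^*T,\qquad J_1=I,\qquad\Gamma_2=\diag(M^*M,O),\qquad J_2=\diag(I_n,\eta^2I_{k_1}).
\end{equation}
Every $W$ has an orthonormal basis $\vw_j=(\vx_j,\vy_j)$ in which the $\vx_j$ are mutually orthogonal. Then the $\vy_j$ are mutually orthogonal too, and
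$$f(W)=\sum_j\|T\vw_j\|_2^2+\sum_{\vx_j\ne\mathbf 0}\frac{\|M\vx_j\|_2^2}{\|\vx_j\|_2^2+\eta^2\|\vy_j\|_2^2}.$$
The same formula with $\eta=0$ gives $g(W)$. Thus $\min f\le\min g\le\psi^*$.

Take $W$ from Theorem \ref{two}. Whenever $\|\vx_j\|_2<\eta$, replace $\vw_j$ by $(\mathbf 0,\vy_j/\|\vy_j\|_2)$. This moves $\vw_j$ by at most $2\eta$ and preserves all orthogonality relations. For the other $j$, the denominator above is at most $2\|\vx_j\|_2^2$. So the new subspace $W'$ satisfies
$$g(W')\le2f(W)+8r\eta^2\|T\|_2^2 .$$
Choose $h$ so that the last term is at most $\delta$, and apply Step 2 to $W'$. The dimension in Theorem \ref{two} is $n+k_1\le2(k_1+k_2)$. The conclusion follows after rescaling $\delta$.
\end{proof}

This gives the first main result.

\begin{Thm}\label{main}
There is an absolute constant $c$ with the following property. Suppose that $A$ is an $m\times n$ dual real, dual complex or dual quaternion matrix, and $1\le k\le\min\{m,n\}$. Then one can compute in polynomial time a matrix $B=XY$ of rank at most $k$ such that, with probability at least $1/2$,
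$$\|A-B\|\le c\,\log^{3/2}(k+1)\,d_k(A)+\delta .$$
For every rational $w>0$, the same holds, with the same $c$, for the norm $(\|A_{st}\|_F^2+w^2\|A_\I\|_F^2)^{1/2}$.
\end{Thm}
\begin{proof}
Combine Proposition \ref{proj} with Theorem \ref{core}. The weighted case reduces to $w=1$, since $\epsilon\mapsto w\epsilon$ is an automorphism of $\F[\epsilon]$ and hence preserves rank.
\end{proof}

Planar rigid motions are represented by the variant of $\mathbb{DC}$ in which $\epsilon z=\bar z\epsilon$ \cite{MKO14}. Theorem \ref{main} holds there as well. Indeed, $(XY)_\I=X_{st}Y_\I+X_\I\bar Y_{st}$. So Proposition \ref{proj} holds with $M=\bar A_{st}$, if in (\ref{XY}) we take $H$ close to $U^*A_{st}\bar V$, $Y_{st}=HV^\top$ and $X_\I=PA_\I V\bar H^{-1}$.

\section{Hardness of Low Rank Approximation over Other Algebras}

We use standard facts on finite dimensional algebras, for which we refer to \cite{DK94}.

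\begin{Def}
A complex algebra $R$ is called short if, for every primitive idempotent $e$, the left module $Re$ and the right module $eR$ both have length at most two.
\end{Def}

These are the Nakayama algebras with $(\rad R)^2=0$, semisimple algebras included. In Section 4, one subspace had to satisfy two conditions. A module of length three allows us to impose three conditions, and three suffice to encode the NP-complete problem \textsc{Partition} \cite{Kar72}: given $\vw\in\mathbb Z^p$, is there $\vz\in\{-1,1\}^p$ with $\vw^\top\vz=0$?

\subsection{A Hard System of Matrix Equations}

\begin{Prop}\label{gadget}
Let $\vw\in\mathbb Z^p$, let $\Lambda$ be a positive integer, and put $b=\Lambda+p+\|\vw\|_1$ and $r=2p+2$. One can compute in polynomial time rational matrices $F_1,G_1,F_2,G_2$, with $r+4p$ columns and norms at most $b^{O(1)}$, and a rational $\eta\in(0,1)$, as follows. For complex matrices $E_0,E_1,E_2$, write
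$$X=\begin{bmatrix}I_r\\E_0\end{bmatrix},\qquad\Xi_j=F_jX-E_jG_jX\quad(j=1,2).$$

(i) If $\vw$ has a partition, then $\Xi_1=O$ and $\Xi_2=O$ for some real $E_j$ with $\sum_{j=0}^2\|E_j\|_F^2=10p$.

(ii) If there are $E_0,E_1,E_2$ with all $\|E_j\|_2\le\Lambda$ and both $\|\Xi_j\|_2\le\eta$, then $\vw$ has a partition.
\end{Prop}
\begin{proof}
For variables $\vy,\vy',\vu,\vv\in\CC^p$ and the all-ones vector $\one$, let
$$\mathcal F=\begin{bmatrix}\diag(\vy)&O&\vu&\vv\\O&\diag(\vy')&\vu&\one\\O&O&\vw^\top\vu&0\end{bmatrix},\qquad
\mathcal G=\begin{bmatrix}I&O&\one&\one\\O&I&\one&\vv\end{bmatrix},\qquad
\mathcal K=\begin{bmatrix}-\one&-\one\\-\one&-\vv\\1&0\\0&1\end{bmatrix}.$$
Then
\begin{equation}\label{FK}
\mathcal G\mathcal K=O,\qquad\mathcal F\mathcal K=\begin{bmatrix}\vu-\vy&\vv-\vy\\\vu-\vy'&\one-\diag(\vy')\vv\\\vw^\top\vu&0\end{bmatrix}.
\end{equation}
Number the $4p$ scalar variables. The $l$th variable occurs in $\mathcal F$ and $\mathcal G$ linearly, and only in one column, say column $\kappa(l)$. Call a $4p\times r$ matrix $Y$ \emph{patterned} if $Y_{lj}=0$ for $j\ne\kappa(l)$, and read $Y_{l,\kappa(l)}$ as the value of the $l$th variable. Then there are constant integer matrices $F^\circ,G^\circ$ such that $\mathcal F=F^\circ\binom IY$ and $\mathcal G=G^\circ\binom IY$ for all patterned $Y$.

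Let $\mu$ be a large constant power of $b$. Put $D_0=\diag(\mu,\ldots,\mu^r)$, $D=\diag(\mu^{\kappa(l)})$, $\Delta=\diag(D_0,D)$, and
$$F_1=[O,I_{4p}]\Delta^{-2},\quad G_1=[I_r,O]\Delta^{-2},\quad F_2=F^\circ\Delta^{-1},\quad G_2=G^\circ\Delta^{-1},\quad\eta=\mu^{-2r}.$$
With $Y=D^{-1}E_0D_0$, we have
\begin{equation}\label{res}
E_0=DYD_0^{-1},\qquad\Xi_1D_0^2=D^{-1}YD_0-E_1,\qquad\Xi_2D_0=(F^\circ-E_2G^\circ)\begin{bmatrix}I\\Y\end{bmatrix}.
\end{equation}

(i) Given a partition $\vz$, let $Y$ be the patterned matrix with $\vy=\vy'=\vu=\vv=\vz$. Then $DY=YD_0$. Take $E_0=E_1=Y$, and let $E_2$ consist of the first $2p$ columns of $\mathcal F$. Then $\mathcal F=E_2\mathcal G$, and (i) follows from (\ref{res}).

(ii) The first two identities in (\ref{res}) give $|Y_{lj}|\le2\Lambda\mu^{-|j-\kappa(l)|}$. Delete the entries with $j\ne\kappa(l)$, each of which has modulus at most $2\Lambda/\mu$. We obtain values of the variables, of modulus at most $2\Lambda$. By the third identity, they satisfy $\|\mathcal F-E_2\mathcal G\|_2\le b^{O(1)}/\mu$, with an exponent independent of $\mu$. By (\ref{FK}), every entry of $\mathcal F\mathcal K$ has modulus at most $b^{O(1)}/\mu$. The same bound follows for $\vw^\top\vu$ and for each $1-u_i^2$. Since the distance from $u_i$ to $\{-1,1\}$ is at most $|1-u_i^2|$, some sign vector $\vz$ has $|\vw^\top\vz|\le b^{O(1)}/\mu<1$. Hence $\vw^\top\vz=0$.
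\end{proof}

\subsection{Degenerating a Module of Length Three}

\begin{Prop}\label{rep}
Suppose that $Re$ has length at least three for a primitive idempotent $e$ of a complex algebra $R$. Then there are $\epsilon_1,\epsilon_2\in R$, an orthogonal decomposition $\CC^d=\mathcal N_0\oplus\mathcal N_1\oplus\mathcal N_2$, unit vectors $\vv_j\in\mathcal N_j$, and unital representations $\varrho_a:R\to\CC^{d\times d}$, $1\le a\le\infty$, such that $\varrho_\infty$ preserves each $\mathcal N_j$, and for finite $a$,
$$\varrho_a(x)=\varrho_\infty(x)+O(\|x\|/a),\qquad\varrho_a(a\epsilon_1)=\vv_1\vv_0^*+O(1/a),\qquad\varrho_a(a^3\epsilon_2)=\vv_2\vv_0^*.$$
\end{Prop}
\begin{proof}
We have $eRe=\CC e\oplus\mathfrak m$, where $\mathfrak m=e(\rad R)e$. Take a composition series $Re=I_0\supset I_1\supset\cdots$ of $(R,eRe)$-bimodules. Its factors are annihilated by $\rad R$ on the left and by $\mathfrak m$ on the right. So they are simple left modules. Thus there are at least three factors, and $I_1$ is the unique maximal submodule $(\rad R)e$.

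Let $\epsilon_0=e$, and choose $\epsilon_j\in I_j\setminus I_{j+1}$ for $j=1,2$. Define a linear form $\varphi$ on $Re$ by $ex\in\varphi(x)e+\mathfrak m$. Then $\varphi(e)=1$, $\varphi(I_1)=0$, and
\begin{equation}\label{act}
\epsilon_jx=\epsilon_jex\in\varphi(x)\epsilon_j+I_{j+1}\qquad(x\in Re,\ j=1,2).
\end{equation}
For $j=0,1,2$, choose a complement $\mathcal N_j$ of $I_{j+1}/I_3$ in $I_j/I_3$ which contains the class $\vv_j$ of $\epsilon_j$. Extend $\vv_j$ to a basis of $\mathcal N_j$ by vectors in $\ker\varphi$, and declare the resulting basis of $I_0/I_3$ orthonormal. Then $\varphi=\vv_0^*$.

The left action $\varrho$ on $I_0/I_3$ is block lower triangular. By (\ref{act}), $\varrho(\epsilon_2)=\vv_2\vv_0^*$. As $\epsilon_1\in\rad R$, the difference $\varrho(\epsilon_1)-\vv_1\vv_0^*$ is supported in the blocks $(2,0)$ and $(2,1)$. Let $\varrho_a=\Theta\varrho\,\Theta^{-1}$, where $\Theta=\diag(I,a^{-1}I,a^{-3}I)$. This multiplies the blocks $(1,0)$, $(2,1)$ and $(2,0)$ by $a^{-1}$, $a^{-2}$ and $a^{-3}$. The conclusions follow, with $\varrho_\infty$ the block diagonal part of $\varrho$.
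\end{proof}

The construction can be carried out over the algebraic numbers. So we may assume that $\epsilon_1$ and $\epsilon_2$ have algebraic coordinates.

\subsection{The Hardness Theorem}

Denote the bit length of the input $(A,k)$ by $\langle A\rangle$.

\begin{Thm}\label{hard}
Suppose that the complex algebra $R$ is not short, and $0<\gamma<1$. Then it is NP-hard to distinguish between $d_k(A)\le1$ and $d_k(A)\ge2^{\langle A\rangle^{1-\gamma}}$ for matrices $A$ over $R$.
\end{Thm}
\begin{proof}
Transposition identifies the problem over $R$ with the problem over the opposite algebra. So we may assume that Proposition \ref{rep} applies. Constants below may depend on $R$.

Take the data of Proposition \ref{gadget}, and let $a$ be a large integer. Define matrices over $R$ by
$$F=[F',F'']=\begin{bmatrix}a\epsilon_1F_1\\a^3\epsilon_2F_2\end{bmatrix},\qquad
G=[G',G'']=\begin{bmatrix}a\epsilon_1G_1\\a^3\epsilon_2G_2\end{bmatrix},\qquad
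\hat A=\begin{bmatrix}F'&F''&O\\O&I&O\\-G'&-G''&I\end{bmatrix},$$
where $F'$ and $G'$ have $r$ columns. Let $A$ arise from $\hat A$ by multiplying the second block column by $a$, and then the third block row by $a$. This scaling preserves rank. Let $k$ be the number of columns minus $r$.

\emph{Suppose that $\vw$ has a partition.} With $E_j$ from Proposition \ref{gadget}(i), let
$$E=\begin{bmatrix}O&O&\diag(E_1,E_2)\\E_0&O&O\\O&O&O\end{bmatrix}.\qquad\text{Then}\qquad(\hat A-E)\begin{bmatrix}I_r\\E_0\\GX\end{bmatrix}=O.$$
So the first $r$ columns of $\hat A-E$ are right linear combinations of the other $k$ columns. The scaling leaves $E$ unchanged. Hence $\Rank(A-E)\le k$, and $d_k(A)=O(\sqrt p)$.

\emph{Suppose that $\Rank(A-E)\le k$ and $\|E\|\le\Lambda/c_R$,} where $c_R\ge1$ satisfies $\|\varrho_\infty(x)\|_F\le c_R\|x\|$ for all $x$. We show that $\vw$ has a partition. Undo the scaling in $A-E$, and apply $\varrho_a$ to every entry. This gives a complex matrix $\mathcal M_a$ of rank at most $dk$. By Proposition \ref{rep}, $\|\mathcal M_a-\mathcal M\|_2\le b^{O(1)}/a$, where
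$$\mathcal M=\begin{bmatrix}\tilde F'-\tilde E_{11}&\tilde F''&-\tilde E_{13}\\-\tilde E_{21}&I&-\tilde E_{23}\\-\tilde G'&-\tilde G''&I\end{bmatrix},\qquad
\tilde F=\begin{bmatrix}F_1\otimes\vv_1\vv_0^*\\F_2\otimes\vv_2\vv_0^*\end{bmatrix},\qquad
\tilde G=\begin{bmatrix}G_1\otimes\vv_1\vv_0^*\\G_2\otimes\vv_2\vv_0^*\end{bmatrix},$$
and $\tilde E_{ij}$ are the blocks of $\varrho_\infty(E)$.

Say that a vector has degree $j$ if all its $\CC^d$-components lie in $\mathcal N_j$. Each $\tilde E_{ij}$ preserves degrees. The map $\tilde G$ annihilates degrees one and two, and its values have no part of degree zero. Hence $\tilde G''\tilde E_{23}\tilde G''=O$. The lower right $2\times2$ block of $\mathcal M$, which has order $dk$, is therefore of the form $I-Z$ with $Z^4=O$. Its inverse has norm at most $b^{O(1)}$. If $a$ exceeds a suitable power of $b$, the same holds for the corresponding block of $\mathcal M_a$. By the rank bound, the Schur complement of that block in $\mathcal M_a$ is zero. So the Schur complement $\Sigma$ in $\mathcal M$ satisfies
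\begin{equation}\label{schur}
\|\Sigma\|_2\le b^{O(1)}/a .
\end{equation}

Partition $\tilde E_{13}$ into blocks $\tilde E_{13}^{ij}$, $i,j\in\{1,2\}$, according to the rows of $F$ and of $G$. Define
$$E_0=(I\otimes\vv_0^*)\tilde E_{21}(I\otimes\vv_0),\qquad E_j=(I\otimes\vv_j^*)\tilde E_{13}^{jj}(I\otimes\vv_j)\quad(j=1,2).$$
These matrices have norms at most $\Lambda$. Let $X$ and $\Xi_j$ be formed from them as in Proposition \ref{gadget}. For $\vx\in\CC^r$, extend $\vx\otimes\vv_0$ to the unique vector $(\vx\otimes\vv_0,\vy,\vu)$ annihilated by the last two block rows of $\mathcal M$. The first block row maps it to $\Sigma(\vx\otimes\vv_0)$.

By the third block row, $\vu$ has no part of degree zero. By the second, $(I\otimes\vv_0^*)\vy=E_0\vx$. By the third again, $\vu=(\vu_1,\vu_2)$ with $\vu_j=G_jX\vx\otimes\vv_j$. Now apply $I\otimes\vv_j^*$ to the $j$th block of $\Sigma(\vx\otimes\vv_0)$. The terms containing $\tilde E_{11}$ or $\vu_{3-j}$ have degree different from $j$, and drop out. What remains is
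$$F_jX\vx-E_jG_jX\vx=\Xi_j\vx .$$
Take $a=b^{c}/\eta$ with a large constant $c$. Then (\ref{schur}) gives $\|\Xi_j\|_2\le\eta$, and $\vw$ has a partition by Proposition \ref{gadget}(ii).

Thus $d_k(A)=O(\sqrt p)$ if $\vw$ has a partition, and $d_k(A)\ge\Lambda/c_R$ otherwise. Since $d_k$ is homogeneous and $1$-Lipschitz, we may round $A$ to rational coordinates and divide by an integer. The two cases become $d_k(A)\le1$ and $d_k(A)\ge\Lambda/O(\sqrt p)$. If $\vw$ has bit length $\nu\ge2$, then $\langle A\rangle\le\nu^{c'}\log_2\Lambda$ for a constant $c'$. Choosing $\Lambda=2^{\nu^q}$ with a sufficiently large constant $q>c'/\gamma$ gives the stated gap in polynomial time.
\end{proof}

\section{The Classification of Complex Algebras}

The second main result combines Sections 5 and 6.

\begin{Thm}\label{class}
Suppose that $R$ is a complex algebra.

(i) If $R$ is short, then a matrix $B$ with $\Rank(B)\le k$ and
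$$\|A-B\|\le c(R)\log^{3/2}(k+1)\,d_k(A)+\delta$$
can be computed in polynomial time with probability at least $1/2$.

(ii) If $R$ is not short, then for every $\gamma\in(0,1)$ it is NP-hard to approximate $d_k(A)$ within the factor $2^{\langle A\rangle^{1-\gamma}}$, even with an additive tolerance of $1$.
\end{Thm}
\begin{proof}
Part (ii) follows from Theorem \ref{hard}, applied with $\gamma/2$.

Let $R$ be short. Each $(\rad R)e$ is simple or zero, so $(\rad R)^2=0$. By Wedderburn's principal theorem, $R$ is the direct sum of a semisimple subalgebra and $\rad R$. The radical is a direct sum of simple bimodules over this subalgebra. Thus
$$R=\bigoplus_i\CC^{n_i\times n_i}\ \oplus\bigoplus_{(i,j)\in\mathcal E}\CC^{n_i\times n_j}$$
for some list $\mathcal E$ of pairs. For a primitive idempotent $e$ in the $j$th matrix algebra, the length of $Re$ is one plus the number of pairs with second entry $j$, and similarly for $eR$. So each index occurs in $\mathcal E$ at most once as a first entry, and at most once as a second entry.

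Use the basis of matrix units. A matrix $A$ over $R$ becomes a family of complex matrices $A_i$ and $A_{ij}$, and
$$(XY)_i=X_iY_i,\qquad(XY)_{ij}=X_iY_{ij}+X_{ij}Y_j .$$
For orthogonal projectors $P_i,Q_i$ of nullity $kn_i$, let
$$\Psi=\sum_i\big(\|P_iA_i\|_F^2+\|A_iQ_i\|_F^2\big)+\sum_{(i,j)\in\mathcal E}\|P_iA_{ij}Q_j\|_F^2 .$$
As in Proposition \ref{proj}, $\min\Psi\le2d_k(A)^2$. Conversely, choose $U_i,V_i,H_i$ for each $A_i$ as in that proof. The factors
$$X_i=U_i,\qquad Y_i=H_iV_i^*,\qquad X_{ij}=P_iA_{ij}V_jH_j^{-1},\qquad Y_{ij}=U_i^*A_{ij}$$
give $\|A-XY\|^2\le\Psi+O(\delta)$.

Each projector occurs in at most one term of the second sum in $\Psi$. So the minimization splits into ordinary Eckart-Young problems, and one problem (\ref{psi}) for each $(i,j)\in\mathcal E$, with $L=A_i$, $M=A_j$ and $N=A_{ij}$. Apply Theorem \ref{core} to each of the latter a constant number of times, and keep the best result.
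\end{proof}

\begin{Cor}
A commutative complex algebra falls under Theorem \ref{class}(i) if it is a product of copies of $\CC$ and $\mathbb{DC}$, and under Theorem \ref{class}(ii) otherwise.
\end{Cor}
\begin{proof}
Such an algebra is a product of local algebras $Re$, and the length of $Re$ is its dimension. The local algebras of dimension at most two are $\CC$ and $\mathbb{DC}$.
\end{proof}

The hard class includes $\CC[\epsilon]/(\epsilon^q)$ for $q\ge3$, the hyper-dual complex numbers $\CC[x,y]/(x^2,y^2)$, and the upper triangular $3\times3$ matrices. In these cases $\epsilon_1$ and $\epsilon_2$ can be chosen real. Then $A$, and its approximant in the case of a partition, are real. Hence Theorem \ref{hard} also holds for the corresponding real algebras.

\section{An Algorithm Framework and an Example}

\subsection{The Algorithm}

For a dual matrix $A$, the method of Theorem \ref{main} runs as follows.
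\begin{enumerate}
\item Truncate $A_{st}$ to rank $k$ and $A_\I$ to rank $2k$. Form the matrices (\ref{data}), which have order at most $4k$.
\item Solve the semidefinite program (\ref{sdp}).
\item Sample $G$, and form $\Omega$, $\hat Z_i$ and $H_i$ by (\ref{Omega}), (\ref{Zhat}) and (\ref{Hi}).
\item Compute $W$ by Theorem \ref{karow}. Then compute $W'$, $P$ and $Q$ as in Theorem \ref{core}.
\item Return the factors (\ref{XY}).
\end{enumerate}
If the fourth step finds no subspace, return $B=O$. Repeating the last three steps and keeping the best output makes the failure probability exponentially small.

Polynomially many digits suffice throughout. Spectral decompositions and SVDs can be computed with backward error $2^{-p}$ in time polynomial in $p$ and the input length. By the Cayley transform, their unitary factors may be taken rational and exactly unitary. The first step is then exact for nearby data, and $\psi^{1/2}$ is $1$-Lipschitz in the data. In the second step we mix the solution with a small multiple of the point (\ref{slater}), so that $\log\|Z_i^{-1}\|_2$ is polynomially bounded. Errors in the third step are absorbed by the margin $c_3J_2$ noted after (\ref{Hi}). In the fourth step we round the basis of $W'$, keeping its zero blocks. The other blocks $\vx_j$ have norm at least $\eta$, so $g(W')$ changes negligibly. Then $P$ and $Q$ are obtained by exact rational linear algebra. Finally we round $X$ and $Y$, which preserves the rank bound.

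\subsection{Comparison with the Truncated SVD}

\begin{Exa}\label{ex}
Let $a\ge1$, $k=1$, and
$$A=\begin{bmatrix}a+a^3\epsilon&0\\0&a\epsilon\end{bmatrix},\qquad
B=\begin{bmatrix}a+a^3\epsilon&1\\-1&-a^{-1}+a\epsilon\end{bmatrix}.$$
Since $(a+a^3\epsilon)^{-1}=a^{-1}-a\epsilon$, the matrix $B$ has rank one. Hence $d_1(A)\le\|A-B\|\le\sqrt3$.

Now let $B'$ have rank one, with $B'_{st}$ the best rank one approximation of $A_{st}$, as in \cite{QACLL22,WDW24}. Then $B'_{st}=\diag(a,0)$, and $\det B'=0$ forces $(B'_\I)_{22}=0$. So $\|A-B'\|\ge a$. Every diagonal matrix of rank at most one also has error at least $a$. In contrast, the error in Theorem \ref{main} stays bounded as $a\to\infty$.
\end{Exa}

The constants in our proofs have not been optimized, and we make no claim about practical running times. We do not know whether the factor $\log^{3/2}(k+1)$ can be replaced by a constant.

\end{document}
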